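# MULTIPLIER RULES FOR DISCONTINUOUS EQUALITY CONSTRAINTS UNDER MIXED SOBOLEV ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider programs in $R^n$ with inequality constraints, an abstract constraint set admitting a hypertangent, and $m\ge2$ equality constraints. The data are Fréchet differentiable at the solution or Lipschitz near it. The Fritz John rule can fail if the equality constraints are discontinuous near the solution. We determine exactly when their continuity can be replaced by membership in Sobolev spaces $W^{1,p_j}$, $p_1\le\dots\le p_m$, taking precise representatives. The rule is valid at all local solutions if and only if $p_1\ge m$. It is valid for almost all right-hand sides if and only if $\sum 1/p_j\le1$. It is valid at all local solutions with a lower semicontinuous local value function if and only if $p_j\ge j$ for every $j$. The last statement comes from an intermediate value theorem for maps whose $j$th component lies in $W^{1,j}$. We also prove a multiplier rule, with sharp exponents, for data that are differentiable only in the Sobolev sense.

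**AMS subject classifications.** 90C30, 49J52, 46E35, 47H11

**Key words.** necessary optimality conditions, discontinuous constraints, Sobolev functions, Michel–Penot subdifferential, Poincaré–Miranda theorem

## 1. Introduction.

A multiplier rule for equality constraints rests on a solvability theorem: when no multiplier exists, one must produce a better point that solves the equations. For continuously differentiable data this point comes from the inverse function theorem. Less regular data have been treated in two ways.

The first is topological. Halkin [8] used Brouwer's theorem for equality constraints that are Fréchet differentiable at the solution and continuous around it. Di [4] allowed a convex abstract constraint as well. The second is Lipschitz analysis, which leads to Clarke's rule [3] and to Ioffe's refinement [10] with the Michel–Penot subdifferential.

Ye [15] brought both kinds of data into one problem; see also [16]. Her Fritz John rule for differentiable equalities, [15, Theorem 1.1], retains Halkin's continuity assumption. An example of Fernández [6] shows that this assumption cannot simply be deleted. Ye also proves that it is unnecessary under calmness or metric regularity. Those are quantitative hypotheses on the perturbed problem, and they leave open what regularity of the constraints themselves can replace continuity.

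We answer this question on the Sobolev scale, giving each constraint its own exponent. The conditions obtained do not depend on the number $n$ of variables. For large $n$ they lie far below the range $p>n$ in which Sobolev functions are continuous.

Consider the problem

$$
\begin{array}{lll}
(\mathrm P_b)&\min& f(x)\\
&\text{s.t.}& g_i(x)\le0,\quad i=1,\dots,I,\\
&& h_j(x)=b_j,\quad j=1,\dots,J,\\
&& \phi_k(x)\le0,\quad k=1,\dots,K,\\
&& \psi_l(x)=b_{J+l},\quad l=1,\dots,L,\\
&& x\in\Omega ,
\end{array}
$$

where $\Omega\subset R^n$ is closed and $b\in R^m$, $m:=J+L$. Throughout, $J\ge1$ and $m\ge2$. At a feasible point $\bar x$ we use the assumptions of [15] other than continuity of $h$.

**(A)** The function $f$ is Fréchet differentiable at $\bar x$ or Lipschitz near $\bar x$. All $h_j$ and the active $g_i$ are Fréchet differentiable at $\bar x$. All $\psi_l$ and the active $\phi_k$ are Lipschitz near $\bar x$. The inactive constraints are continuous at $\bar x$, and $\Omega$ has a hypertangent at $\bar x$.

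We say that **(FJ)** holds at $\bar x$ if there are $\lambda,\alpha_i,\gamma_k\ge0$ and $\beta_j,\eta_l\in R$, not all zero, such that

$$
0\in\lambda\partial^\diamond f(\bar x)+\sum_{i\text{ active}}\alpha_i\nabla g_i(\bar x)+\sum_{j}\beta_j\nabla h_j(\bar x)+\sum_{k\text{ active}}\gamma_k\partial^\diamond\phi_k(\bar x)+\sum_l\eta_l\partial^\diamond\psi_l(\bar x)+N(\bar x,\Omega).
$$

Here $\partial^\diamond$ is the Michel–Penot subdifferential and $N$ is the Clarke normal cone.

To define a feasible set, a Sobolev function needs pointwise values. Let $\operatorname{av}$ denote the integral mean. We write $w^*(x)=c$, and call $c$ the *Lebesgue value* of $w$ at $x$, if $\operatorname{av}_{B(x,r)}|w-c|\to0$ as $r\downarrow0$. We call $w$ *precise* if $w=w^*$ wherever $w^*$ exists. Every locally integrable function has a precise representative.

Let $1\le p_1\le\dots\le p_J\le\infty$. The problem has *type* $(p_1,\dots,p_J;L)$ if each $h_j$ is a precise function in $W^{1,p_j}_{\rm loc}(R^n)$ and each $\psi_l$ is locally Lipschitz.

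A feasible point $\bar x$ is a *stable local solution* if it has a neighborhood $U$ such that $\liminf f(x_\nu)\ge f(\bar x)$ whenever $x_\nu\in U$ is feasible for $(\mathrm P_{b^\nu})$ and $b^\nu\to b$. This means that $\bar x$ is optimal in $U$ and the local value function is lower semicontinuous at $b$. Calmness implies stability. If all data are continuous, every local solution is stable.

**THEOREM 1.1.** [Exact Range of the Fritz John Rule] *Fix a type $(p_1,\dots,p_J;L)$ with $m=J+L\ge2$. The following statements refer to all $n$, all problems of this type, and solutions at which* (A) *holds.*

(a) (FJ) *holds at every local solution, for every $b$, if and only if*
$$p_1\ge m.$$

(b) *For each problem and almost every $b$,* (FJ) *holds at every local solution, if and only if*
$$\frac1{p_1}+\dots+\frac1{p_J}\le1 .$$

(c) (FJ) *holds at every stable local solution, for every $b$, if and only if*
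$$p_j\ge j,\qquad j=1,\dots,J .$$

*For sufficiency in* (a) *and* (c), *regularity is needed only near the solution, and a merely continuous $h_j$ may be given the exponent $\infty$.*

*Remark* 1. If $L=0$ and all exponents equal $p$, the three conditions reduce to $p\ge m$. Mixed exponents separate them. For $m=J=2$, the pair $(3/2,3)$ satisfies (b) but not (a), and the pair $(1,2)$ satisfies only (c). Whenever (FJ) holds, the no nonzero abnormal multiplier condition [15, Definition 4.2] allows us to take $\lambda=1$.

The solvability theorem behind Theorem 1.1 involves no pointwise differentiability. Put $Q=[-1,1]^m$ and $Q_k^\pm=\{t\in Q:t_k=\pm1\}$. Let $V\subset R^n$ be open. We say that $u:V\to R^m$ *crosses* $b$ in $V$, with *margin* $\tau>0$, if there is a Lipschitz map $\Gamma:Q\to V$ such that
$$\pm(u_k-b_k)\ge\tau\quad\text{on a neighborhood of }\Gamma(Q_k^\pm),\qquad k=1,\dots,m .$$

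**THEOREM 1.2.** [Intermediate Value Theorem with Mixed Exponents] *Let $m\ge2$ and $u_k\in W^{1,p_k}_{\rm loc}(V)$, where $1\le p_1\le\dots\le p_m\le\infty$. Suppose that $u$ crosses $b$ in $V$ with margin $\tau$.*

(a) *If $p_1\ge m$, then $u^*(x)=b$ for some $x\in V$.*

(b) *If $\sum1/p_k\le1$, then $u(V)$ contains almost every point of $b+(-\tau,\tau)^m$.*

(c) *If $p_k\ge k$ for all $k$, then $\{x\in V:|u(x)-b|<\delta\}$ has positive measure for every $\delta>0$.*

*In* (a) *and* (c), *a merely continuous $u_k$ may be given the exponent $\infty$.*

*Remark* 2. Applying (c) to $x-\Phi(x)$ on a large cube gives a version of Brouwer's theorem: a bounded map $\Phi:R^m\to R^m$ with $\Phi_k\in W^{1,k}_{\rm loc}$ satisfies $\operatorname{ess\,inf}|\Phi(x)-x|=0$. No exponent can be lowered. Indeed, $\Phi(x)=(-x'/|x'|,0)$ with $x'=(x_1,\dots,x_k)$, $k\ge2$, lies in $W^{1,p}_{\rm loc}$ for all $p<k$ and has $|\Phi(x)-x|\ge1$.

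The closest earlier results on solvability come from degree theory. When $n=m$ and all exponents equal $m$, a conclusion of type (c) follows from the degree of Brezis and Nirenberg [2]. Part (b) of Theorem 1.2 is an application of the classical Jacobian formula for the degree [7]. We take the idea of restricting Sobolev maps to generic skeleta from White [14] and Hang and Lin [9]. Two of our examples use the cavitation map $x/|x|$ familiar from Ball [1].

To our knowledge, the condition $p_k\ge k$ and the classification in Theorem 1.1 are new. Under this condition the range of $u$ may have measure zero (Example 3), so the Jacobian formula is unavailable. Our proof solves the equations one at a time, on a new grid for each equation.

Section 2 contains background material. Theorem 1.2 is proved in §3 and Theorem 1.1 in §4. In §5 we replace Fréchet differentiability by a notion that every Sobolev function satisfies almost everywhere.

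## 2. Preliminaries.

For a function $w$ that is Lipschitz near $\bar x$, the Michel–Penot derivative [12] is
$$w^\square(\bar x;d)=\sup_{e}\limsup_{s\downarrow0}\frac{w(\bar x+s(d+e))-w(\bar x+se)}{s}.$$
It is the support function of a nonempty compact convex set $\partial^\diamond w(\bar x)$. If $w$ is Fréchet differentiable at $\bar x$, then $\partial^\diamond w(\bar x)=\{\nabla w(\bar x)\}$. In both cases,

$$
\min_{\xi\in\partial^\diamond w(\bar x)}\langle\xi,d\rangle-o(1)\le\frac{w(\bar x+sd)-w(\bar x)}s\le\max_{\xi\in\partial^\diamond w(\bar x)}\langle\xi,d\rangle+o(1)\tag{1}
$$

as $s\downarrow0$, uniformly for $d$ in compact sets. In the Lipschitz case, take $e=0$ in $w^\square(\bar x;d)$ and $e=d$ in $w^\square(\bar x;-d)$. Uniformity follows because the quotients are equi-Lipschitz in $d$.

A vector $d$ is *hypertangent* to $\Omega$ at $\bar x$ if $x+sd'\in\Omega$ for all $x\in\Omega$ near $\bar x$, all $d'$ near $d$ and all small $s>0$. If a hypertangent exists, the hypertangents form the interior of the Clarke tangent cone $T(\bar x,\Omega)$ [3, Theorem 2.4.8]. The closed convex cones $T(\bar x,\Omega)$ and $N(\bar x,\Omega)$ are polar to each other.

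The Poincaré–Miranda theorem [11] says that a continuous $v:Q\to R^m$ with $\pm v_k\ge0$ on $Q_k^\pm$ has a zero. If these inequalities are strict, the linear homotopy to the identity gives $\deg(v,Q,0)=1$.

For Sobolev functions we refer to [5, 13]. Put $w_r(x)=\operatorname{av}_{B(x,r)}w$. Let $M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^p$ for $p>1$. If $w\in W^{1,p}(R^n)$, then $w_r$ is $C^1$, $\nabla w_r=(\nabla w)_r$, and $|\nabla w_r|\le M|\nabla w|$. Summing the Poincaré inequality over the radii $2^{-i}r$ shows that $w^*(x)$ exists wherever $M|\nabla w|(x)<\infty$, and

$$\operatorname{av}_{B(x,r)}|w-w^*(x)|\le Cr\,M|\nabla w|(x).\tag{2}$$

Integrals over a $k$-dimensional box are taken with respect to $k$-dimensional measure. For $k=0$ this means evaluation at the point.

**LEMMA 2.1.** *Let $\Gamma:Q\to R^n$ be Lipschitz, and let $F\subset Q$ be a $k$-dimensional box with edge lengths in $[\varepsilon,4\varepsilon]$. Let $w\in W^{1,q}(R^n)$ with $1\le k<q<\infty$, and suppose that*
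$$E:=\Big(\varepsilon^{q-k}\int_F(M|\nabla w|)^q\circ\Gamma\Big)^{1/q}<\infty .$$
*Then $v=w^*\circ\Gamma$ is defined at every point of $F$, and*

$$|v(t)-v(t')|\le C\,(|t-t'|/\varepsilon)^{1-k/q}E,\qquad t,t'\in F.\tag{3}$$

*Moreover, if $t\in F$, $s\in Q$, $0<r\le\varepsilon$ and $|s-t|\le4\sqrt m\,r$, then*

$$\operatorname{av}_{B(\Gamma(s),r)}|w-v(t)|\le C\,(r/\varepsilon)^{1-k/q}E .\tag{4}$$

*The constant $C$ depends only on $n,m,q$ and the Lipschitz constant of $\Gamma$.*

*Proof.* The Lipschitz functions $w_r\circ\Gamma$ have gradients along $F$ bounded almost everywhere by $C(M|\nabla w|)\circ\Gamma$. By Morrey's inequality they all satisfy (3). They converge almost everywhere on $F$ as $r\downarrow0$, by (2). Hence they converge uniformly to a function $v$ satisfying (3).

Let $t,s,r$ be as in (4). The set $F\cap B(t,r)$ has measure at least $r^k/C$. It therefore contains a point $t'$ with
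$$r\,M|\nabla w|(\Gamma(t'))\le C(r/\varepsilon)^{1-k/q}E .$$
At this point $v(t')=w^*(\Gamma(t'))$, and $B(\Gamma(s),r)\subset B(\Gamma(t'),Cr)$. Now (2) and (3) give (4). Taking $s=t$ and letting $r\downarrow0$ shows that $v(t)=w^*(\Gamma(t))$ for every $t\in F$. □

## 3. Proof of Theorem 1.2.

We may assume $b=0$. In part (a) we lower the exponents of the Sobolev components to $m$, and in part (c) we lower them to $p_k=k$. Multiply $u$ by a smooth cutoff equal to one near $\Gamma(Q)$, and shrink $V$. Each $u_k$ then has compact support and is either continuous or in $W^{1,p_k}(R^n)$.

For a Sobolev component with $p_k>1$ put $M_k=M|\nabla u_k|$. Only $p_1$ can equal one. In that case choose $r_\nu\downarrow0$ with $\sum_\nu\|(\nabla u_1)_{r_\nu}-\nabla u_1\|_{L^1}<\infty$, and put $M_1=\sup_\nu|(\nabla u_1)_{r_\nu}|$. Otherwise let $r_\nu\downarrow0$ be arbitrary. In all cases

$$M_k\in L^{p_k},\qquad|\nabla(u_k)_{r_\nu}|\le M_k\ \text{ everywhere}.\tag{5}$$

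Let $\mathcal N$ be any Borel null set outside which $u^*=u$ and the averages $(\nabla u_k)_r$ of the Sobolev components converge. Define $G=\infty$ on $\mathcal N$, and elsewhere
$$G=\sum_k M_k^{p_k},$$
the sum being over the Sobolev components with finite exponent. Then $G$ is an integrable Borel function on $R^n$.

A *grid* $\mathcal G$ consists of $m$ finite subsets of $[-1,1]$, one for each coordinate, each containing $\pm1$. The *trivial grid* has no other points. A *$k$-flat* is obtained from $Q$ by fixing $m-k$ coordinates at grid values. The union of the $k$-flats is denoted by $S_k(\mathcal G)$. The grid divides these flats into closed boxes, the *$k$-cells*. The boundary of a cell always means its relative boundary. We call $\mathcal G$ *admissible* if
$$\int_\Pi G\circ\Gamma<\infty\quad\text{for every flat }\Pi\text{ of every dimension }0,\dots,m .$$

By Fubini's theorem, the trivial grid is admissible for $\Gamma+y$ for almost every $y\in R^n$. A small translation preserves the crossing, so we assume that the trivial grid is admissible for $\Gamma$.

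If finitely many points are added to an admissible grid, the result is admissible for almost every choice of their positions. This is Fubini's theorem again, since each new flat comes from an old one by fixing further coordinates at new points.

**LEMMA 3.1.** *Let $\mathcal G$ be admissible with all gaps at least $4\varepsilon$, and let $1\le k\le m$. Put*
$$\omega(\varepsilon)=\sup_{i,\Delta}\ \sum_\Pi\int_{\Pi\cap\{t_i\in\Delta\}}G\circ\Gamma ,$$
*where $\Delta$ ranges over intervals of length $\varepsilon$, and $\Pi$ over the $k$-flats of $\mathcal G$ on which $t_i$ is not fixed. Then $\mathcal G$ has an admissible refinement $\mathcal G'$, with gaps in $[\varepsilon,4\varepsilon]$, such that*

$$\varepsilon\int_FG\circ\Gamma\le\omega(\varepsilon)\tag{6}$$

*for each $(k-1)$-cell $F$ of $\mathcal G'$ contained in $S_k(\mathcal G)$ but not in $S_{k-1}(\mathcal G)$.*

*Proof.* Divide every gap into equal parts of length between $2\varepsilon$ and $3\varepsilon$. Allow each new point to move in the interval of length $\varepsilon$ centered at it. All gaps then remain in $[\varepsilon,4\varepsilon]$.

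In each such interval, say for coordinate $i$, the points $a$ satisfying
$$\varepsilon\sum_\Pi\int_{\Pi\cap\{t_i=a\}}G\circ\Gamma\le\omega(\varepsilon)$$
form a set of positive measure. Choose the new points from these sets so that $\mathcal G'$ is admissible. Every cell $F$ in the statement lies in one of the sections $\Pi\cap\{t_i=a\}$, which gives (6). □

For fixed $\mathcal G$ we have $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$, by absolute continuity of the integral. For $k=m$ the function $\omega$ does not depend on $\mathcal G$.

Part (a) follows from the next proposition, which will be used again in §5.

**PROPOSITION 3.2.** *Let each $u_k$ be continuous on $R^n$ or belong to $W^{1,m}(R^n)$, and form $G$ with the exponent $m$. Let $\Gamma:Q\to R^n$ be a Lipschitz map for which the trivial grid is admissible. If $\pm u_k^*\circ\Gamma>0$ on $Q_k^\pm$ for every $k$, then $u^*$ vanishes at some point of $\Gamma(Q)$.*

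*Proof.* Let $\mathcal G_0$ be the trivial grid and $\varepsilon_\nu=4^{-\nu}$. Repeated use of Lemma 3.1 with $k=m$ gives successive admissible refinements $\mathcal G_\nu$ with gaps in $[\varepsilon_\nu,4\varepsilon_\nu]$. Let $e_\nu$ be the maximum of $\varepsilon_\nu\int_FG\circ\Gamma$ over the $(m-1)$-cells of $\mathcal G_\nu$. A cell of this dimension in $\mathcal G_{\nu+1}$ either lies in one of $\mathcal G_\nu$ or satisfies (6). Therefore
$$e_{\nu+1}\le\max\{e_\nu/4,\ \omega(\varepsilon_{\nu+1})\},$$
and $e_\nu\to0$.

By Lemma 2.1, $v=u^*\circ\Gamma$ is defined and continuous on each $S_{m-1}(\mathcal G_\nu)$. If it has a zero on one of these sets, we are done.

Otherwise $\deg(v,R,0)$ is defined for every $m$-cell $R$, using any continuous extension of $v|_{\partial R}$. The degree is additive under subdivision and equals one for $R=Q$. Hence there are nested $m$-cells $R_\nu$ of $\mathcal G_\nu$ with nonzero degree. Let $\bar t$ be their common point and $x=\Gamma(\bar t)$.

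Fix $k$. The component $v_k$ has a zero $t^\nu\in\partial R_\nu$. If it did not, it would have constant sign on the connected set $\partial R_\nu$, and the degree would vanish. When $u_k$ is continuous, this gives $u_k(x)=0$. When $u_k\in W^{1,m}$, apply (4) on a facet containing $t^\nu$, with $s=\bar t$ and $r=\varepsilon_\nu$. We obtain
$$\operatorname{av}_{B(x,\varepsilon_\nu)}|u_k|\le Ce_\nu^{1/m}\to0 .$$
Consecutive radii have ratio four, so the averages tend to zero along all radii. Thus $u^*(x)=0$. □

*Proof of part* (b). The maps $v^\nu=u_{r_\nu}\circ\Gamma$ are Lipschitz. For large $\nu$ they satisfy $\pm v_k^\nu\ge\tau$ on $Q_k^\pm$, so they have degree one over every point of $Y=(-\tau,\tau)^m$. The integral formula for the degree [7] gives
$$\int_Q\varphi(v^\nu)\det Dv^\nu=\int_Y\varphi,\qquad\varphi\in C_c(Y).$$

Since $\Gamma^{-1}(\mathcal N)$ is null, $v^\nu\to v:=u\circ\Gamma$ almost everywhere. By the chain rule, $\det Dv^\nu$ also converges almost everywhere, to a function $\mathcal J$. By (5),
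$$|\det Dv^\nu|\le C\prod_kM_k\circ\Gamma ,$$
and the right side is integrable by Hölder's inequality. Passing to the limit, we find that the image of the signed measure $\mathcal J\,dt$ under $v$ agrees on $Y$ with Lebesgue measure.

By Lusin's theorem there are compact sets $K_i\subset Q\setminus\Gamma^{-1}(\mathcal N)$, covering almost all of $Q$, on each of which $v$ is continuous. The Borel set $Y\setminus\bigcup_iv(K_i)$ has a null preimage under $v$, and is therefore null. Finally, $v(K_i)\subset u(V)$. □

*Proof of part* (c). Let $0<\delta<\tau$, and write $v_k=u_k^*\circ\Gamma$ wherever this is defined.

*Step* 1: *one grid for each equation.* Let $\mathcal G_{m+1}$ be the trivial grid. For $k=m,m-1,\dots,1$ we choose an admissible refinement $\mathcal G_k$ of $\mathcal G_{k+1}$. Denote by $\mathcal R_k$ the family of $k$-cells of $\mathcal G_k$ contained in $S_k(\mathcal G_{k+1})$. We require that

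$$v_k\text{ is defined on }\partial R\quad\text{and}\quad\operatorname{osc}_{\partial R}v_k<\delta,\qquad R\in\mathcal R_k .\tag{7}$$

To achieve this, apply Lemma 3.1 to the fixed grid $\mathcal G_{k+1}$ with a small $\varepsilon$. If $u_k$ is continuous, (7) follows from uniform continuity.

Suppose that $u_k\in W^{1,k}$ and $k\ge2$. Each facet $F$ of a cell $R\in\mathcal R_k$ either satisfies (6) or lies in one of the finitely many $(k-1)$-flats of $\mathcal G_{k+1}$. In both cases $\varepsilon\int_FG\circ\Gamma\to0$ as $\varepsilon\downarrow0$, uniformly in $F$. Lemma 2.1, in dimension $k-1$ and with exponent $k$, gives
$$\operatorname{osc}_Fv_k\le C\Big(\varepsilon\int_FG\circ\Gamma\Big)^{1/k}.$$
Since $\partial R$ is a connected union of $2k$ facets, (7) holds for small $\varepsilon$.

Suppose that $k=1$ and $u_1\in W^{1,1}$. The boundary of $R$ consists of two vertices $t,t'$, whose images lie outside $\mathcal N$ by admissibility. Integrating (5) along $R$ and letting $\nu\to\infty$ gives
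$$|v_1(t)-v_1(t')|\le C\int_RG\circ\Gamma .$$
The right side is uniformly small for small $\varepsilon$, because $R$ lies in one of the finitely many $1$-flats of $\mathcal G_2$.

*Step* 2: *separating sets.* Let $P_k^+$ be the union of the cells $R\in\mathcal R_k$ with $v_k>0$ throughout $\partial R$. Let $P_k^-$ be the union of the other cells of $\mathcal R_k$. Both sets are closed. Distinct $k$-cells meet only in their boundaries, so (7) gives

$$P_k^-\cup P_k^+=S_k(\mathcal G_{k+1}),\qquad P_k^-\cap P_k^+\subset S_{k-1}(\mathcal G_k)\cap\{0<v_k<\delta\}.\tag{8}$$

A cell meeting $Q_k^\pm$ has a vertex there, at which $\pm v_k\ge\tau>\delta$. Hence

$$P_k^-\cap Q_k^+=\emptyset,\qquad P_k^+\cap Q_k^-=\emptyset .\tag{9}$$

*Step* 3: *a common point.* The continuous functions
$$\chi_k(t)=\operatorname{dist}(t,P_k^-\cup Q_k^-)-\operatorname{dist}(t,P_k^+\cup Q_k^+)$$
satisfy $\pm\chi_k\ge0$ on $Q_k^\pm$. By the Poincaré–Miranda theorem they have a common zero $\bar t\in Q=S_m(\mathcal G_{m+1})$.

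Suppose that $\bar t\in S_k(\mathcal G_{k+1})$. By (8), one of the two distances defining $\chi_k(\bar t)$ is zero, and hence so is the other. By (9), $\bar t\in P_k^-\cap P_k^+$. Thus $0<v_k(\bar t)<\delta$ and $\bar t\in S_{k-1}(\mathcal G_k)$.

Descending from $k=m$ to $k=1$, we find that $\bar t$ is a vertex of $\mathcal G_1$. Consequently $x=\Gamma(\bar t)$ lies in $V\setminus\mathcal N$, and $0<u_k(x)<\delta$ for every $k$. Any prescribed null set could have been included in $\mathcal N$ at the outset. The set of such points $x$ therefore has positive measure. Since $\delta$ was arbitrarily small, (c) follows. □

## 4. Proof of Theorem 1.1.

Put $u=(h,\psi)$. Let $\mathcal C$ be the union of the Michel–Penot subdifferentials at $\bar x$ of $f$ and of the active inequality constraints. Let $\mathcal D_k=\partial^\diamond u_k(\bar x)$.

**LEMMA 4.1.** *Suppose that* (A) *holds and* (FJ) *fails at a feasible point $\bar x$. Then there are a Lipschitz map $\Gamma_0:Q\to R^n$ and numbers $r_0,\tau>0$ such that every $d=\Gamma_0(t)+y$, with $t\in Q$ and $|y|\le r_0$, has the following properties:*

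(i) *$d$ is hypertangent to $\Omega$ at $\bar x$;*

(ii) *$\langle\xi,d\rangle\le-2\tau$ for all $\xi\in\mathcal C$;*

(iii) *$\pm\langle\xi,d\rangle\ge2\tau$ for all $\xi\in\mathcal D_k$, whenever $t\in Q_k^\pm$.*

*Proof.* Fix $\sigma\in\{-1,1\}^m$. The compact convex set
$$\operatorname{co}\Big(\mathcal C\cup\bigcup_k(-\sigma_k\mathcal D_k)\Big)$$
does not meet $-N(\bar x,\Omega)$, since a common point would give (FJ). By separation there is $d_\sigma\in T(\bar x,\Omega)$ with $\langle\xi,d_\sigma\rangle<0$ for all $\xi$ in this set. After a small perturbation, $d_\sigma\in\operatorname{int}T(\bar x,\Omega)$. Define
$$\Gamma_0(t)=\sum_\sigma\Big(\prod_{k=1}^m\frac{1+\sigma_kt_k}{2}\Big)d_\sigma .$$
This is a convex combination of the $d_\sigma$. On $Q_k^\pm$ it involves only those with $\sigma_k=\pm1$. Convexity and compactness now give $r_0$ and $\tau$. □

*Proof of sufficiency.* Suppose that (A) holds and (FJ) fails at a feasible point $\bar x$, and let $U$ be a neighborhood of $\bar x$. Put
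$$V=\bar x+s\big(\Gamma_0(Q)+B(0,r_0)\big),\qquad\Gamma=\bar x+s\Gamma_0 .$$
By Lemma 4.1, (1) and compactness, the following hold for small $s>0$:

- $V\subset U\cap\Omega$, and all inequality constraints are satisfied on $V$;
- $f\le f(\bar x)-s\tau$ on $V$;
- $u$ crosses $b$ in $V$ by means of $\Gamma$.

In case (a), Theorem 1.2(a) gives $x\in V$ with $u^*(x)=b$. Since $u$ is precise, $x$ is feasible. As $U$ was arbitrary, $\bar x$ is not a local solution.

In case (c), Theorem 1.2(c) gives points $x_\nu\in V$ with $u(x_\nu)\to b$. Hence $\bar x$ is not a stable local solution.

For case (b), let $\mathcal V$ be the countable family of finite unions of open balls with rational centers and radii. For $V'\in\mathcal V$, let $O(V')$ be the set of points that $u$ crosses in $V'$. By Theorem 1.2(b) and the Lindelöf property, $O(V')\setminus u(V')$ is null. Let $b$ lie outside the union of these null sets. In the construction above, choose $V'\in\mathcal V$ with $\Gamma(Q)\subset V'\subset V$. Then $b\in O(V')$, so $b\in u(V')$. Again $\bar x$ is not a local solution. □

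Necessity is shown by three examples. In each, the variables are $(x,z)\in R^m\times R$, the objective is $f=-z$, and there are no inequality or abstract constraints. At the indicated solutions the constraint map $u$ is Fréchet differentiable, with derivative $(x,z)\mapsto x$. Thus (A) holds and (FJ) fails. Any component of $u$ that is not specified is $u_j=x_j$.

For $2\le k\le m$ and $x'=(x_1,\dots,x_k)$ put
$$w^k(x')=\frac{x'}{|x'|}+\frac{e_1}2\quad(x'\ne0),\qquad w^k(0)=\frac{e_1}{2},$$
where $e_1$ is the first unit vector. The components of $w^k$ are bounded and lie in $W^{1,p}_{\rm loc}(R^k)$ for $p<k$. They are precise, since they have no Lebesgue value at the origin. Write $z_+=\max\{z,0\}$.

**Example 1** (necessity in (a)). Suppose $p_1<m$, and let $h_1=x_1+z_+^2w_1^m(x)$. On the set where $x_2=\dots=x_m=0$ and $z>0$, this function is positive for $x_1\ge0$ and negative for $x_1<0$. Every feasible point of $(\mathrm P_0)$ therefore has $z\le0$, and the origin is a solution.

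**Example 2** (necessity in (c)). Suppose $p_k<k$ for some $k\le J$, so that $k\ge2$. Let
$$(h_1,\dots,h_k)=x'+z_+^2w^k(x').$$
This vector has norm at least $z_+^2/2$. Every feasible point of $(\mathrm P_b)$ thus satisfies $f\ge-\sqrt{2|b|}$, and the origin is a stable solution of $(\mathrm P_0)$.

**Example 3** (necessity in (b)). Suppose $\sum1/p_j>1$. Constraints with infinite exponent can be taken to be extra coordinates, so we assume that $m=J$ and that all $p_j$ are finite. We construct $h$ so that at least one $h_j(x,z)$ is a dyadic rational whenever $z>0$ is small.

Put $c_1=1$ and $c_j=\theta p_1/p_j$ for $j\ge2$. For $\theta<1$ close to one,

$$c:=\sum_jc_j>p_1\ge p_jc_j\quad\text{for all }j,\qquad 0<c_j<1\quad(j\ge2).\tag{10}$$

Let $\ell_\nu=2^{-\nu}$ and $\Delta_\nu=[1/(\nu+1),1/\nu)$. Only large $\nu$ will be used, so $\ell_\nu$ is much smaller than the lengths of $\Delta_\nu$ and its neighbors.

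*Step* 1: *staircases.* For $j=1$ define
$$H_1(\xi,z)=\ell_\nu\lfloor\xi/\ell_\nu\rfloor,\qquad \xi\in R,\ z\in\Delta_\nu .$$
Let $Z_1$ be the union of all the sets $\ell_\nu\mathbb Z\times\Delta_\nu$ and all the lines $R\times\{1/\nu\}$.

For $j\ge2$ let $a_j=2^{-1/(1-c_j)}<1/2$. Let $C_j\subset[0,1]$ be the Cantor set satisfying $C_j=a_jC_j\cup(1-a_j+a_jC_j)$. Its $s$-neighborhood has measure $O(s^{c_j})$. Let $\kappa_j$ be its Cantor function, extended by $0$ to the left and $1$ to the right. This function is Hölder of order $1-c_j$, and off $C_j$ it is locally constant with dyadic values.

For $a\in[a_j,1/2]$, with $\{\xi\}$ denoting the fractional part, put
$$\Theta_j(\xi,a)=\lfloor\xi\rfloor+\tfrac12\kappa_j\Big(\frac{\{\xi\}}a\Big)+\tfrac12\kappa_j\Big(\frac{\{\xi\}-1+a}{a}\Big).$$
Self-similarity gives $\Theta_j(\xi,1/2)=\frac12\Theta_j(2\xi,a_j)$. On $\Delta_\nu$ let $a=a(z)$ be affine, with value $1/2$ at $1/(\nu+1)$ and $a_j$ at $1/\nu$. Define
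$$H_j(\xi,z)=\ell_\nu\Theta_j(\xi/\ell_\nu,a(z)).$$
Let $Z_j$ be the set whose section at height $z\in\Delta_\nu$ is
$$\ell_\nu\big(\mathbb Z+(aC_j\cup(1-a+aC_j))\big).$$
The functions and the sections match at the endpoints of the intervals $\Delta_\nu$, so $H_j$ is continuous. Since $\ell_\nu|a'(z)|\le1$, the sections are $1$-Lipschitz in $z$ for the Hausdorff distance.

For every $j$, the set $Z_j$ is relatively closed, and off $Z_j$ the function $H_j$ is locally constant with dyadic values. For $z\in\Delta_\nu$ and $0<s\le1$,

$$|H_j(\xi,z)-\xi|\le\ell_\nu,\qquad\operatorname{osc}_{B((\xi,z),s\ell_\nu)}H_j\le C\ell_\nu s^{1-c_j}.\tag{11}$$

For $j\ge2$ the second bound follows from the Hölder continuity of $\kappa_j$. For $j=1$ it follows from the first bound.

*Step* 2: *smoothing at a common radius.* Put
$$\rho_j(x,z)=\operatorname{dist}\big((x_j,z),Z_j\big),\qquad\rho=\max_j\rho_j .$$
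The function $\rho$ is $1$-Lipschitz, and $\rho\le\ell_\nu$ for $z\in\Delta_\nu$. Let $\zeta$ be a smooth probability density supported in the disc of radius $1/2$ in $R^2$. For small $z>0$ define
$$h_j(x,z)=\int_{R^2}H_j\big((x_j,z)+\rho(x,z)y\big)\,\zeta(y)\,dy ,$$
and for $z\le0$ put $h(x,z)=x$. Multiplying $h-x$ by a smooth cutoff in $z$, equal to one near zero, gives a map on all of $R^{m+1}$. By (11),

$$|h(x,z)-x|=o(|z|)\quad\text{uniformly in }x.\tag{12}$$

If $\rho>0$, choose $j$ with $\rho_j=\rho$. Then $H_j$ is constant on the disc of integration, and $h_j$ is dyadic. If $\rho=0$, then $h_1=H_1$ is dyadic.

*Step* 3: *Sobolev regularity.* Restrict $x$ to a fixed bounded cube and $z$ to $\Delta_\nu$, and let $0<s\le1$. For $j\ge2$ and fixed $z$, the inequality $\rho_j\le s\ell_\nu$ places $x_j$ within $2s\ell_\nu$ of the section of $Z_j$ at height $z$. These $x_j$ have measure at most $Cs^{c_j}$. The pairs $(x_1,z)$ with $\rho_1\le s\ell_\nu$ have area at most $Cs(|\Delta_\nu|+\ell_\nu)\le C's|\Delta_\nu|$. By Fubini's theorem,

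$$\big|\{(x,z):z\in\Delta_\nu,\ \rho\le s\ell_\nu\}\big|\le Cs^c|\Delta_\nu|.\tag{13}$$

On $\{\rho>0\}$ the function $h_j$ is locally Lipschitz. Differentiating the mollifier and using (11) gives
$$|\nabla h_j|\le C(\rho/\ell_\nu)^{-c_j}.$$
By (10) and (13), the integral of $|\nabla h_j|^{p_j}$ over the slab is at most $C|\Delta_\nu|$. These bounds are summable in $\nu$.

Since $c>1$, (13) also shows that $\{\rho=0\}$ has zero $m$-dimensional Hausdorff measure. Almost every line parallel to a coordinate axis therefore misses this set. By (12), $h_j$ is continuous at $z=0$. Hence $h_j$ is locally absolutely continuous on almost all such lines, and $h_j\in W^{1,p_j}_{\rm loc}$.

*Step* 4: *precision.* The functions $h_2,\dots,h_m$ are continuous, and $h_1$ is continuous off $\{\rho=0\}$. Suppose $\rho(x^0,z^0)=0$. Near $(x_1^0,z^0)$, the set $Z_1$ lies in the horizontal and vertical lines through that point. Consider the points $(x^0,z^0)+se$, with $s>0$ small and $e$ close to $(1,0,\dots,0,1)$. There $\rho_1\ge0.9s$ and $\rho_j\le1.1s$ for $j\ge2$, so $\rho/2<\rho_1$.

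On this truncated open cone, $h_1$ therefore equals the constant $H_1(x_1^0,z^0)=h_1(x^0,z^0)$. A Lebesgue value at the vertex, if one exists, must be this constant. Thus $h_1$ is precise.

Now let $b$ have no dyadic coordinate, as almost every $b$ does. By Step 2, $(\mathrm P_b)$ has no feasible point with small positive $z$. Hence $(b,0)$ is a local solution. By (12), (A) holds there and (FJ) fails. This completes the proof of Theorem 1.1. □

*Remark* 3. Only one constraint in Example 3 is discontinuous. In part (b), therefore, continuous constraints cannot be given the exponent $\infty$. With $p_j=j$, the same example gives a map on a slab $\{0<z<z_0\}$ that crosses every point of $R^m$ and has a range of measure zero.

*Remark* 4. The separation in Lemma 4.1 works in any Banach space, using the weak-star topology. The rest of the sufficiency proof for (a) and (c) takes place in a finite-dimensional subspace containing the vectors $d_\sigma$. These two rules thus hold in a Banach space if every finite-dimensional subspace lies in another on which the functions $h_j(\bar x+\cdot)$ have the assumed regularity near zero. Continuous $h_j$, as in [15, Theorem 1.1], always meet this requirement.

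## 5. Multiplier Rules for Sobolev Differentiable Data.

A Sobolev function need not be Fréchet differentiable anywhere. In this section we use the derivative that belongs to its own class.

**DEFINITION 5.1.** *A precise function $w$, of class $W^{1,q}$ near $\bar x$, is $W^{1,q}$-differentiable at $\bar x$ with derivative $\xi$ if*
$$R_s(d):=\frac{w(\bar x+sd)-w(\bar x)}{s}-\langle\xi,d\rangle$$
*tends to zero in $W^{1,q}$ on every ball as $s\downarrow0$.*

For $q<\infty$, every precise $W^{1,q}$ function has this property at almost every point. This follows from the Lebesgue differentiation theorem for $\nabla w$ and from [5, §6.1]. For such a function we read $\nabla w(\bar x)$ as $\xi$ and $\partial^\diamond w(\bar x)$ as $\{\xi\}$ in (FJ).

**THEOREM 5.2.** [Fritz John Rule with Sobolev Derivatives] *Let $\bar x$ be a local solution of $(\mathrm P_b)$, with $m\ge2$. Near $\bar x$, let each $h_j$ be either continuous or a precise $W^{1,m}$ function. Assume* (A), *with the following alternatives to Fréchet differentiability:*

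(i) *any $h_j$ may instead be $W^{1,m}$-differentiable at $\bar x$;*

(ii) *$f$ and any active $g_i$ may instead be $W^{1,q}$-differentiable at $\bar x$, with $m<q<\infty$.*

*Then* (FJ) *holds at $\bar x$. The conclusion can fail if the exponent $m$ for the $h_j$ is lowered, or if $q=m$ is allowed for $f$.*

*Proof.* Take $\bar x=0$ and $b=0$, and multiply the data by a cutoff equal to one near the origin. Suppose that (FJ) fails. The proof of Lemma 4.1 uses only the derivatives and the cones, so it provides $\Gamma_0$, $r_0$ and $\tau$. Let $\chi$ be a smooth cutoff equal to one near the closure of $\Gamma_0(Q)+B(0,r_0)$.

Consider a function covered by (i) or (ii), and denote its exponent by $q$ in both cases. Choose $s_\nu\downarrow0$, common to all these functions, so that $w^\nu=\chi R_{s_\nu}$ satisfies $\sum_\nu\|w^\nu\|_{W^{1,q}}^q<\infty$. Let $F$ be any facet of $Q$ in case (i), and let $F=Q$ in case (ii). In both cases $\dim F<q$.

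By the maximal inequality and Fubini's theorem, for almost every $y$,
$$\sum_\nu\int_F\big(|w^\nu|+M|\nabla w^\nu|\big)^q(\Gamma_0(t)+y)\,dt<\infty .$$
By Lemma 2.1 and precision, $R_{s_\nu}\to0$ uniformly on $\Gamma_0(F)+y$ for almost every $y$ with $|y|<r_0$. Fix such a $y$ for which, in addition, the trivial grid is admissible for all the maps $\Gamma^\nu=s_\nu(\Gamma_0+y)$. Here $G$ is formed from $u=(h,\psi)$ as in Proposition 3.2.

For the remaining functions we use (1). It follows that, for large $\nu$, every point of $\Gamma^\nu(Q)$ lies in $\Omega$, satisfies the inequality constraints, and has $f<f(0)$. Also $\pm u_k\circ\Gamma^\nu>0$ on $Q_k^\pm$. On these facets $u^*\circ\Gamma^\nu=u\circ\Gamma^\nu$, by Lemma 2.1 and precision. Proposition 3.2 now gives a feasible point in $\Gamma^\nu(Q)$. These points tend to the origin, contradicting local optimality.

The function $h_1$ of Example 1 is $W^{1,p}$-differentiable at the origin for every $p<m$. Hence the exponent for the $h_j$ cannot be lowered.

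For the last assertion take $h(x,z)=x$ on $R^m\times R$. Points of $R^m$ have zero $m$-capacity. Hence there are smooth $\chi_\nu:R^m\to[0,1]$, supported in $B(0,4^{-\nu})$, with $\chi_\nu(0)=1$ and $\|\nabla\chi_\nu\|_{L^m}\to0$. Choose a nonnegative $\vartheta\in C_c^\infty(1/2,2)$ with $\sum_{\nu\ge0}\vartheta(2^\nu z)=1$ for $0<z\le1$, and put
$$f(x,z)=-z+\sum_{\nu\ge0}z\,\vartheta(2^\nu z)\chi_\nu(x).$$
This function is continuous. Near the origin it is nonnegative on the feasible line $x=0$, so the origin is a local solution.

The $m$th power of the gradient of the $\nu$th summand has integral at most
$$C2^{-\nu}\big(4^{-\nu m}+2^{-\nu m}\|\nabla\chi_\nu\|_{L^m}^m\big)=o\big(2^{-\nu(m+1)}\big).$$
The sum itself is bounded by $|z|$, and its support has density zero at the origin. Thus $f$ is $W^{1,m}$-differentiable at the origin with derivative $(0,-1)$, and (FJ) fails. □
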